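# Policy search with a second-order penalty for the base distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

Policy Search by Dynamic Programming competes with any policy in a given class, up to a penalty of $T$ times the variational distance between that policy's state distribution and a given base distribution. We give an algorithm whose penalty is never larger, is quadratic in the mismatch, and vanishes when the relative error of the base distribution is below roughly $T^{-1/2}$. It makes polynomially many calls to a supervised learner and needs no structural assumption on the MDP or the policy class. Its output policy consults the simulator before each decision. We prove that such a guarantee requires this, and that the quadratic rate and the $T^{-1/2}$ threshold are optimal up to logarithmic factors.

## 1 Introduction

Policy search becomes much easier when the learner is told roughly where a good policy goes. Bagnell, Kakade, Ng and Schneider [1] made this precise. Given a policy class $\Pi$, a horizon $T$ and a base distribution $\mu$ over states, their PSDP algorithm solves $T$ classification problems to accuracy $\varepsilon$ and returns a policy $\pi$ with

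$$V_\pi(s_0)\ \ge\ V_{\pi_{\rm ref}}(s_0)-T\varepsilon-T\,d_{\rm var}(\mu,\mu_{\pi_{\rm ref}})\qquad\text{for all }\pi_{\rm ref}\in\Pi^T. \tag{1}$$

The last term does not shrink with more data or computation. A base distribution with relative error $\gamma$ may cost $T\gamma$, so the user must supply one that is accurate to about $1/T$.

This term is tight for PSDP [5], and it reappears in no-regret policy iteration [11]. Guarantees based on density ratios [6, 14] avoid it, but require $\Pi$ to contain nearly greedy policies for the value functions encountered. Without that assumption, learning from $\mu$ can take exponentially many episodes even when density ratios are bounded [8] and $\Pi$ contains an optimal policy [9]. The new upper bounds in [8, 9] require $\mu$ to cover every one-step transition, together with a latent block structure or an optimal policy in $\Pi$. For general MDPs and classes, the published polynomial guarantees that we know of are all of first order in the mismatch.

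In this paper, we reduce the penalty from $T\gamma$ to $O(T\gamma^2)$ using two simulated trajectories per decision. With polynomially many, the penalty is zero for $\gamma$ up to about $1/\sqrt T$. Both statements follow from one bound which, apart from an arbitrarily small additive term, is at least as strong as (1) on every problem.

The price is that the output is not a member of $\Pi^T$. Like a rollout policy [15] or a sparse sampling planner [7], it calls the simulator from its current state, so the result does not cover memoryless control of POMDPs. We show that without such calls, a first-order loss remains even after exponentially long training. We also show that simply adding rollouts to PSDP does not give our bound.

## 2 Preliminaries

We use the setting of [1]. An MDP has states $S$, a start state $s_0$, finitely many actions $A$, transition distributions $P_{sa}$ and rewards $R(s)\in[0,1]$. We write sums over $S$; for densities these become integrals. The *return* from time $t$ is $\frac1T\sum_{j=t}^{T-1}R(s_j)\in[0,1]$, and $V_\pi(s_0)$ is the expected return of $\pi$ from time $0$.

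The class $\Pi$ consists of maps $S\to A$, and $\Pi^T$ is the set of non-stationary policies that use one member of $\Pi$ at each time. The law of $s_t$ under $\pi$ is $\mu_{\pi,t}$. We can sample from base distributions $\mu_0,\dots,\mu_{T-1}$, and a simulator lets us sample from $P_{sa}$ at any state we have seen. The distance in (1) is

$$d_{\rm var}(\mu,\nu)=\frac1T\sum_{t=0}^{T-1}\sum_s|\mu_t(s)-\nu_t(s)|.$$

Our algorithm has an accuracy parameter $\eta\in(0,1]$ and a *tolerance* $\delta$, where

$$0\le\delta\le\frac1{80\sqrt{T\Lambda}},\qquad \Lambda=\ln(1+1/\eta). \tag{2}$$

In particular $\delta<1/64$. Set $N=\lceil 3T/\eta\rceil$ and $m=\max\{1,\lceil32(T\delta/\eta)^2\rceil\}$, so that $m=O(T/\eta^2)$. For $x\in[-1,1]$ let

$$h(x)=\delta|x|+x^2/640,\qquad \ell(x)=x+h(x).$$

For $0\le t\le T$ and $x\in[0,1]$ let

$$\psi_t(x)=\frac14\int_0^x\Big(3-v-\frac tT+\frac1\Lambda\ln\frac{1+\eta}{v+\eta}\Big)\,dv .$$

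We will use only that $\psi_t(0)=0$ and that

$$\frac14\le\psi_t'\le1,\qquad -\psi_t''(x)=\frac14+\frac1{4\Lambda(x+\eta)},\qquad \psi_t(x)-\psi_{t+1}(x)=\frac x{4T}. \tag{3}$$

## 3 The Policy Search Algorithm

Like PSDP, the algorithm works backward in time. At time $t$ it stores a *chain* $\pi_{t,0},\dots,\pi_{t,N}$ of members of $\Pi$. The chains define two stochastic Markov policies. In state $s$ at time $t$, both draw $i$ uniformly from $\{1,\dots,N\}$ and consider the actions $a=\pi_{t,i}(s)$ and $b=\pi_{t,i-1}(s)$.

- The **coin policy** plays each of $a$ and $b$ with probability $1/2$.
- The **rollout policy** first runs $m$ independent trials of each action. A trial simulates the action followed by the coin policy, and then declares success with probability equal to the return. Let $\hat\Delta$ be the success rate of $a$ minus that of $b$. The policy plays $a$ with probability $\frac12+\frac1{20}\hat\Delta+8\delta\,{\rm sgn}(\hat\Delta)$, where ${\rm sgn}(0)=0$, and plays $b$ otherwise.

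Write $V_t,Q_t$ for the values and action values of the coin policy, and $V_t^+,Q_t^+$ for those of the rollout policy, with $V_T=V_T^+=0$. The *gain* from rollouts is

$$G_t(s)=V^+_t(s)-V_t(s),\qquad G_t(s,a)=Q_t^+(s,a)-Q_t(s,a)={\rm E}_{s'\sim P_{sa}}[G_{t+1}(s')].$$

We first check that gains lie in $[0,1]$. Fix $t,s,i$ and let $\Delta=Q_t(s,a)-Q_t(s,b)={\rm E}\hat\Delta$. Averaged over its trials, the rollout policy plays $a$ with probability $\frac12+\xi$, where $\xi=\Delta/20+8\delta\sigma$ and $\sigma={\rm E}\,{\rm sgn}(\hat\Delta)$. We have

$$\sigma\Delta\ \ge\ \max\{0,\ |\Delta|-1/\sqrt{2m}\}. \tag{4}$$

For the first bound, if $\Delta\ge0$ then $\hat\Delta$ stochastically dominates the difference of two i.i.d. success rates, so $\sigma\ge0$. The case $\Delta\le0$ is symmetric. For the second, $\sigma\Delta\ge{\rm E}|\hat\Delta|-{\rm E}|\hat\Delta-\Delta|$, and $\hat\Delta$ has variance at most $1/(2m)$.

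Now $G_t(s)$ is the average over $i$ of

$$g_i=\xi\Delta+(\tfrac12+\xi)\,G_t(s,a)+(\tfrac12-\xi)\,G_t(s,b). \tag{5}$$

By (4) and backward induction, $g_i\ge0$. Also $g_i\le1$, since it is a difference of two expected returns.

We may therefore define the *score*

$$Y_t(s,a)=Q_t(s,a)+\psi_{t+1}\big(G_t(s,a)\big).$$

It lies between $Q_t(s,a)$ and $Q^+_t(s,a)$, hence in $[0,1]$, and depends only on the chains after time $t$.

**Algorithm 1 (Chained PSDP)** *Given $T$, $\mu$, $\Pi$, $\eta$ and $\delta$:*

> *for $t=T-1,\dots,0$*
>
> > *Pick any $\pi_{t,0}\in\Pi$.*
> >
> > *for $i=1,\dots,N$*
> >
> > > *Set $\pi_{t,i}=\arg\max_{\pi'\in\Pi}{\rm E}_{s\sim\mu_t}\big[\ell\big(Y_t(s,\pi'(s))-Y_t(s,\pi_{t,i-1}(s))\big)\big]$.*
>
> *Output the rollout policy.*

Each maximization is a cost-sensitive classification problem under $\mu_t$, as in PSDP. The term $h$ rewards a policy for scoring differently from its predecessor. The idea is that an error in $\mu_t$ can reverse the ranking of two policies only to the extent that their scores differ at individual states. Those same differences are what a comparison at run time can exploit.

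That comparing two candidates can pay for a variance term is known in online learning [2, 4]. A related use of two disagreeing predictors gives fast rates in supervised learning [3, 13], and the gain from tilting a policy toward successful rollouts is studied in [12]. The difficulty here is that future gains are themselves measured under the wrong distributions. The concave functions $\psi_t$ absorb that error, so the output policy never has to nest its simulations.

To state the guarantee, define for $p>0$ and $q\ge0$

$$\phi(p,q)=\min\Big\{|q-p|,\ \ \frac{160\,(|q-p|-\delta p)_+^2}{p}\Big\},$$

where $x_+=\max\{x,0\}$, and let $\phi(0,q)=q$. Our replacement for the variational distance is

$$d_\delta(\mu,\nu)=\frac1T\sum_{t=0}^{T-1}\sum_s\phi\big(\mu_t(s),\nu_t(s)\big).$$

**Theorem 1 (Performance Guarantee)** *Suppose that every maximization in Algorithm 1 is solved to within $\varepsilon$. Then the output satisfies, for every $\pi_{\rm ref}\in\Pi^T$,*

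$$V_0^+(s_0)\ \ge\ V_{\pi_{\rm ref}}(s_0)-T\varepsilon-\eta-T\,d_\delta(\mu,\mu_{\pi_{\rm ref}}).$$

**Proof.** Let $\nu_t=\mu_{\pi_{\rm ref},t}$ and $\Phi_t=\sum_s\phi(\mu_t(s),\nu_t(s))$. We will track the potential

$$U_t(s)=V_t(s)+\psi_t(G_t(s))$$

along $\pi_{\rm ref}$. Fix $t$, and define the following functions of $s$:

$$y_i=Y_t(s,\pi_{t,i}(s)),\qquad y_*=Y_t(s,\pi_{{\rm ref},t}(s)),\qquad D_i=y_i-y_{i-1},\qquad X_i=y_*-y_{i-1},$$

$$W=\frac1N\sum_{i=1}^N\Big[\frac{y_i+y_{i-1}}2+2h(D_i)\Big].$$

*Step 1: changing the distribution.* We show that

$${\rm E}_{\nu_t}[y_*]\le{\rm E}_{\nu_t}[W]+\varepsilon+\frac\eta{2T}+\Phi_t. \tag{6}$$

First observe that

$$\phi(p,q)=p-q\quad\text{whenever } q<3p/4. \tag{7}$$

Indeed, in that case $\delta p\le(p-q)/2$, so the second term of the minimum is at least $40(p-q)^2/p\ge p-q$.

Next, for all $p,q\ge0$ and $X,D\in[-1,1]$,

$$(q-p)X-p\,h(X)+(p-2q)\,h(D)\le\phi(p,q). \tag{8}$$

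If $q\ge p/2$, the last term on the left is not positive. The other two sum to at most $(|q-p|-\delta p)|X|-pX^2/640$, which is bounded by each term of the minimum defining $\phi$ (and by $q$ if $p=0$). If $q<p/2$, then $v\mapsto(p-q)v-p\,h(v)$ is increasing on $[0,1]$, because $h'\le1/2$ there. The first two terms then sum to at most $p-q-p\,h(1)$, and the last is at most $p\,h(1)$. So (8) follows from (7).

Since $\pi_{{\rm ref},t}\in\Pi$, the hypothesis gives ${\rm E}_{\mu_t}[\ell(X_i)]\le{\rm E}_{\mu_t}[\ell(D_i)]+\varepsilon$. Using this, and then (8) at each state,

$$\begin{aligned}
{\rm E}_{\nu_t}[X_i]&={\rm E}_{\mu_t}[\ell(X_i)]+\sum_s\big[(\nu_t-\mu_t)X_i-\mu_t\,h(X_i)\big]\\
&\le{\rm E}_{\mu_t}[D_i]+2{\rm E}_{\nu_t}[h(D_i)]+\varepsilon+\sum_s\big[(\nu_t-\mu_t)X_i-\mu_t\,h(X_i)+(\mu_t-2\nu_t)h(D_i)\big]\\
&\le{\rm E}_{\mu_t}[D_i]+2{\rm E}_{\nu_t}[h(D_i)]+\varepsilon+\Phi_t .
\end{aligned}\tag{9}$$

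Write $y_*=X_i+\frac12(y_i+y_{i-1})-\frac12D_i$ and average over $i$. The sum $\sum_iD_i=y_N-y_0$ lies in $[-1,1]$, so the terms linear in $D_i$ contribute at most $3/(2N)\le\eta/(2T)$. This proves (6).

*Step 2: the rollouts pay for the bonus.* We show that at every state

$$W(s)\le U_t(s)+\frac\eta{2T}. \tag{10}$$

Fix $s$ and $i$, with $a,b,\Delta,\xi,\sigma,g_i$ as in (4) and (5). Put

$$x=G_t(s,a),\qquad x'=G_t(s,b),\qquad z=\frac{x+x'}2,\qquad u=x-x'.$$

Then $g_i=z+\xi(\Delta+u)$. By (3), there is a $c\in[\frac14,1]$ such that

$$\begin{aligned}
\psi_t(g_i)-\psi_t(z)&=\frac c{20}(\Delta^2+\Delta u)+8c\delta\sigma\Delta+8c\delta\sigma u\\
&\ge\frac{\Delta^2}{160}-\frac{u^2}{40}+2\delta|\Delta|-\frac\eta{4T}-8\delta|u|.
\end{aligned}\tag{11}$$

Here we used $\Delta^2+\Delta u\ge(\Delta^2-u^2)/2$, both bounds in (4), and $2\delta/\sqrt{2m}\le\eta/(4T)$.

The interval between $x$ and $x'$ lies in $[0,2z]$. The last two properties in (3) therefore give

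$$\begin{aligned}
\psi_t(z)-\frac{\psi_{t+1}(x)+\psi_{t+1}(x')}2&\ge\frac z{4T}+\frac{u^2}{8}\Big(\frac14+\frac1{4\Lambda(2z+\eta)}\Big)\\
&=\frac{u^2}{32}+\Big[\frac{2z+\eta}{8T}+\frac{u^2}{32\Lambda(2z+\eta)}\Big]-\frac\eta{8T}\\
&\ge\frac{u^2}{32}+10\delta|u|-\frac\eta{8T}.
\end{aligned}\tag{12}$$

In the last line, the bracket is at least $|u|/(8\sqrt{T\Lambda})$ by the AM–GM inequality, and we applied (2). Adding (11) and (12),

$$\psi_t(g_i)-\frac{\psi_{t+1}(x)+\psi_{t+1}(x')}2\ \ge\ \frac{\Delta^2+u^2}{160}+2\delta(|\Delta|+|u|)-\frac\eta{2T}.$$

Since $\psi_{t+1}$ is 1-Lipschitz, $|D_i|\le|\Delta|+|u|$. The right side is thus at least $2h(D_i)-\eta/(2T)$, and so

$$\frac{y_i+y_{i-1}}2+2h(D_i)\le\frac{Q_t(s,a)+Q_t(s,b)}2+\psi_t(g_i)+\frac\eta{2T}.$$

Average over $i$. The first term on the right averages to $V_t(s)$. By concavity, the second averages to at most $\psi_t(G_t(s))$. This proves (10).

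*Step 3: summing over time.* By concavity of $\psi_{t+1}$, we have $Y_t(s,a)\ge R(s)/T+{\rm E}_{s'\sim P_{sa}}[U_{t+1}(s')]$ for every action $a$. With (6) and (10), this gives

$$\frac1T{\rm E}_{\nu_t}[R]+{\rm E}_{\nu_{t+1}}[U_{t+1}]\ \le\ {\rm E}_{\nu_t}[y_*]\ \le\ {\rm E}_{\nu_t}[U_t]+\varepsilon+\frac\eta T+\Phi_t .$$

Sum over $t$, and use $U_T=0$ and $U_0(s_0)\le V_0(s_0)+G_0(s_0)=V_0^+(s_0)$. $\square$

Since $d_\delta\le d_{\rm var}$, the theorem recovers (1) up to $\eta$, using $O(T^2/\eta)$ classification problems. In addition, $d_\delta$ is at most 160 times the average $\chi^2$ divergence, and it ignores every state whose probability is correct to within the tolerance. We have not optimized the constants. When the mismatch consists mostly of mass that $\mu$ misses entirely, $d_\delta$ and $d_{\rm var}$ are comparable and we gain little.

Say that $\mu$ has *relative error* $\gamma$ if $|\mu_{\pi_{\rm ref},t}(s)-\mu_t(s)|\le\gamma\mu_t(s)$ for all $t$ and $s$. The guarantees then compare as follows.

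| | Rollouts per decision | Penalty at most |
|---|---|---|
| PSDP [1] | $0$ | $T\gamma$ |
| Theorem 1 with $\delta=0$ | $2$ | $\min\{T\gamma,\ 160\,T\gamma^2\}$ |
| Theorem 1 with $\gamma\le\delta=1/(80\sqrt{T\Lambda})$ | $O(T/\eta^2)$ | $0$ |

## 4 Instantiations

We now implement the algorithm from samples, and then evaluate the penalty for a common choice of base distribution.

### 4.1 Sampled states

The usual analysis of PSDP takes $\varepsilon=\eta/T$ and draws on the order of $(T/\eta)^2\ln|\Pi|$ states from each $\mu_t$. For Algorithm 1, about $(T/\eta)\ln|\Pi|$ states suffice. The quadratic part of $h$ absorbs the sampling error, as in the offset method of [10].

Let $\Pi$ be finite, let $\alpha\in(0,1)$, and put

$$\lambda=\ln\frac{4T|\Pi|^2}\alpha,\qquad n=\Big\lceil\frac{5121\,T\lambda}\eta\Big\rceil,\qquad M=\Big\lceil\frac{288\,T^2}{\eta^2}\ln\frac{8Tn|A|}\alpha\Big\rceil .$$

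**Algorithm 2 (Sampled maximization)** *At time $t$ of Algorithm 1:*

> *Draw $n$ states from $\mu_t$.*
>
> *For each of these states and each action, estimate $Q_t$ and $Q_t^+$ by averages $\hat Q$ and $\hat Q^+$ of $M$ simulated returns. Let $\hat Y=\hat Q+\psi_{t+1}\big((\hat Q^+-\hat Q)_+\big)$.*
>
> *Build the chain using $\hat Y$ in place of $Y_t$ and the sample average $\hat{\rm E}$ in place of ${\rm E}_{\mu_t}$.*

With two actions, each maximization is a weighted binary classification problem on $n$ examples. One simulated return takes at most $T(1+2mT)$ simulator calls. The total number of calls is therefore polynomial in $T$, $|A|$, $1/\eta$ and $\ln(|\Pi|/\alpha)$, and does not depend on the number of states.

**Proposition 1 (Sample complexity)** *Suppose that every sampled maximization is solved to within $\varepsilon$. With probability at least $1-\alpha$, for every $\pi_{\rm ref}\in\Pi^T$,*

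$$V_0^+(s_0)\ge V_{\pi_{\rm ref}}(s_0)-T\varepsilon-3\eta-2T\,d_\delta(\mu,\mu_{\pi_{\rm ref}}).$$

**Proof.** At each $t$ we condition on the later chains, which fixes $Y_t$. Let $\zeta=\eta/(24T)$. By Hoeffding's inequality, all $2Tn|A|$ estimates are accurate to within $\zeta$, except with probability $\alpha/2$. Then $|\hat Y-Y_t|\le3\zeta$ on the sample. Since $\hat Y\in[0,1]$ and $\ell$ is 2-Lipschitz, each sampled objective is accurate to within $12\zeta$. In the notation of Theorem 1, this gives

$$\hat{\rm E}[\ell(X_i)]\le\hat{\rm E}[\ell(D_i)]+\varepsilon+\eta/T.$$

Now let $X(s)=Y_t(s,\pi(s))-Y_t(s,\pi'(s))$ for a fixed pair $\pi,\pi'\in\Pi$, and let $\tau=1/5120$. We have $|\ell(X)|\le2|X|$ and $0\le h(X)\le1/2$. From $e^v\le1+v+v^2$ for $|v|\le1$, we obtain

$${\rm E}_{\mu_t}e^{-\tau\ell(X)}\le\exp\big(-\tau\,{\rm E}_{\mu_t}[\ell(X)-4\tau X^2]\big),\qquad {\rm E}_{\mu_t}e^{h(X)}\le\exp\big(\tfrac32{\rm E}_{\mu_t}[h(X)]\big).$$

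Apply Markov's inequality to the products over the sample, and take a union bound. Except with probability $\alpha/2$, for all $t$ and all pairs,

$${\rm E}_{\mu_t}\Big[\ell(X)-\frac{X^2}{1280}\Big]\le\hat{\rm E}[\ell(X)]+\frac{5120\lambda}n,\qquad \hat{\rm E}[h(X)]\le\frac32{\rm E}_{\mu_t}[h(X)]+\frac\lambda n .$$

Using the first bound for $X_i$ and the second for $D_i$,

$${\rm E}_{\mu_t}\Big[X_i+\delta|X_i|+\frac{X_i^2}{1280}\Big]\le\hat{\rm E}[D_i]+\frac32{\rm E}_{\mu_t}[h(D_i)]+\varepsilon+\frac{2\eta}T .$$

In place of (8) we use

$$(q-p)X-p\Big(\delta|X|+\frac{X^2}{1280}\Big)+\Big(\frac32p-2q\Big)h(D)\le2\phi(p,q).$$

If $q\ge3p/4$, the last term on the left is not positive, and maximizing over $X$ bounds the rest by $2\phi(p,q)$. Otherwise the last term is at most $p/4\le p-q$ and the rest is at most $p-q$, so (7) applies.

The calculation in (9) now yields

$${\rm E}_{\nu_t}[X_i]\le\hat{\rm E}[D_i]+2{\rm E}_{\nu_t}[h(D_i)]+\varepsilon+2\eta/T+2\Phi_t .$$

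The terms $\hat{\rm E}[D_i]$ telescope because the whole chain uses one sample. Hence (6) holds with $\varepsilon+2\eta/T$ in place of $\varepsilon$ and $2\Phi_t$ in place of $\Phi_t$. Steps 2 and 3 hold for arbitrary chains, and complete the proof. $\square$

### 4.2 Gaussian base distributions

The pole balancing experiment in [1] uses a Gaussian base distribution. Suppose that $\mu_t$ and $\mu_{\pi_{\rm ref},t}$ are Gaussians with a common covariance, and that their means are at Mahalanobis distance $\gamma\le1$. Then $d_{\rm var}$ is of order $\gamma$, so (1) needs $\gamma=O(\eta/T)$ to make the penalty $\eta$.

The log density ratio is Gaussian under either distribution, with mean $\pm\gamma^2/2$ and variance $\gamma^2$. A state contributes to $d_\delta$ only if this log ratio exceeds $\delta/2$ in absolute value. When $\gamma^2\le\delta/2$, that event has probability at most $2e^{-\delta^2/(32\gamma^2)}$ under each distribution. Since $\phi(p,q)\le p+q$,

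$$d_\delta(\mu,\mu_{\pi_{\rm ref}})\le4\exp\Big(-\frac{\delta^2}{32\gamma^2}\Big).$$

With the largest tolerance allowed by (2), the penalty is at most $\eta$ once $\gamma\le c/(\sqrt T\ln(4T/\eta))$, for an absolute constant $c>0$ and in any dimension. The accuracy required of $\mu$ now depends only logarithmically on the accuracy required of the policy.

## 5 Hard examples

The examples below show the limits of simpler methods and of any method. In each there are two actions, and $\Pi$ consists of the two constant policies.

### 5.1 Adding rollouts to PSDP

One might run PSDP and then act greedily with respect to the action values of its output. This can lose a constant at relative error $O(1/T)$, even with exact values.

Let $T\ge18$ be even and let $\gamma=9/T$. There are states $(t,x)$ for $1\le t<T/2$ and $x=\pm1$. The start state leads to $(1,x)$, and the action *go* leads from $(t,x)$ to $(t+1,x')$. Each new sign is independent with mean $-\gamma$. The action *stop* leads to an absorbing state whose reward makes the return $(1+x)/16+t/(2T)$. At $t=T/2-1$ both actions stop. Let $\pi_{\rm ref}$ always go. Let $\mu_t$ be uniform on $(t,\pm1)$ for $1\le t<T/2$ and equal to $\mu_{\pi_{\rm ref},t}$ otherwise, so that the relative error is $\gamma$.

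Under $\mu_t$, stopping now beats stopping one step later by $\gamma/16-1/(2T)>0$. So PSDP always stops. The greedy policy then stops no later than the first $x=+1$, which takes at most 4 steps in expectation. Its value is at most $1/8+2/T$, while that of $\pi_{\rm ref}$ is at least $1/4-1/(2T)$. On the same problem, for large $T$, Theorem 1 has no penalty.

### 5.2 A hidden path

We now consider arbitrary randomized procedures in the hybrid reset model of [8]. A procedure sees only the names and rewards of states. It may draw from any $\mu_t$ and may call the simulator at any state it has seen. After training, it controls one real episode from $s_0$. Its *budget* $B$ bounds the total number of draws and calls, before and during that episode. Its *loss* is $V_{\pi_{\rm ref}}(s_0)$ minus its expected return. The method of Section 4.1 is such a procedure, with a polynomial budget.

**Proposition 2 (Lower bounds)** *Fix a procedure with budget $B$.*

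*(a) Suppose it makes no draws or calls during the real episode. For every $\gamma\in(0,1]$ with $B+1\le\gamma2^{T/2-5}$, there is a problem with relative error $\gamma$ on which its loss is at least $\gamma/8$.*

*(b) Let $k=\lceil\log_2(32(B+T))\rceil$ and suppose $T\ge32k^2$. For every $\rho\in(0,1]$, there is a problem with relative error at most $6k/\sqrt T$ and with $T\,d_0(\mu,\mu_{\pi_{\rm ref}})\le1280k^2\rho$ on which its loss is at least $\rho/3$.*

The construction borrows from [8, 9] the use of a hidden action sequence, random state names, and a base distribution that cancels the signal. The division into blocks follows [9].

**Proof.** Fix integers $k,L\ge1$ with $kL+1\le T/2$, numbers $\gamma,\rho\in(0,1]$, and a function $F:\{\pm1\}^L\to\{0,1\}$. Choose a path $\theta\in\{0,1\}^{kL}$ uniformly at random, and view it as $L$ blocks of length $k$.

A *tree* is a complete binary tree of depth $kL$, with a sign at each node whose depth is a positive multiple of $k$, and with a tag in $\{1,\dots,K\}$. In a random tree, the tag is uniform and the signs are independent. Signs on the path $\theta$ have mean $\gamma$, and all others have mean $0$.

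The states are $s_0$, an absorbing sink, and all pairs of a tree and one of its nodes. These pairs are named by a uniformly random bijection. From $s_0$, either action leads to the root of a random tree with probability $\rho$, and to the sink otherwise. Within a tree, the action selects a child. A leaf is absorbing, and its reward is $F$ applied to the $L$ signs on its path. All other rewards are $0$. An episode that ends at a rewarding leaf thus has return $r=(T-kL-1)/T\ge1/2$.

Let $\pi_{\rm ref}$ follow $\theta$. For $1\le t\le kL$, obtain $\mu_t$ from $\mu_{\pi_{\rm ref},t}$ by giving mean $0$ to the first sign on $\theta$ strictly below the current node. At other times let $\mu_t=\mu_{\pi_{\rm ref},t}$. Every density ratio is $1$ or $1\pm\gamma$, and it is $1$ at the sink. So the relative error is $\gamma$, and

$$T\,d_0(\mu,\mu_{\pi_{\rm ref}})\le160\,kL\rho\gamma^2. \tag{13}$$

Condition on the real episode entering a tree, and generate the experiment lazily. When a tree is entered, from $s_0$ or by a draw from some $\mu_t$, sample its tag and the signs on the path down to the entry node. Sample each lower sign when its node is first visited. Give each newly visited state a uniformly random unused name. Identify a visited node by its tree and the actions that lead to it from the entry node.

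Define a *null experiment* in the same way, except that tags never repeat and all signs strictly below entry nodes have mean $0$. The null experiment does not depend on $\theta$. The two experiments can be coupled to agree until a tag repeats or a biased sign below an entry node is reached.

By the choice of $\mu$, reaching such a sign requires traversing a whole block below the entry node, with actions equal to the corresponding block of $\theta$. At most $B+L$ nodes that end a block are visited below entry nodes. In the null experiment, each matches $\theta$ in this way with probability at most $2^{-k}$. The coupling therefore fails with probability at most

$$\beta=(B+L)2^{-k}+(B+1)^2/K.$$

Let $p_0$ be the probability that the real episode is rewarded in the null experiment. Let $p_\gamma={\rm E}[F]$ under independent signs of mean $\gamma$. Averaged over $\theta$ and the names, the loss is at least

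$$\rho\,r\,(p_\gamma-p_0-\beta). \tag{14}$$

Hence the same holds for some fixed $\theta$ and naming. We are free to take $K$ as large as we wish.

For (a), take $L=1$, $k=\lfloor T/2\rfloor-1$, $\rho=1$ and $F(x)=1\{x=1\}$. Then $p_\gamma=(1+\gamma)/2$. The procedure chooses its leaf before the sign there is sampled, so $p_0=1/2$. The condition on $B$ gives $(B+1)2^{-k}\le\gamma/8$, so $\beta\le\gamma/4$ for large $K$. By (14), the loss is at least $\gamma/8$.

For (b), take $L=\lfloor(T/2-1)/k\rfloor$, which is at least $T/(4k)$. Let $\gamma=\sqrt{8k/L}$, which is at most $\min\{1,6k/\sqrt T\}$, and let

$$F(x)=1\Big\{\sum_jx_j\ge\gamma L/2\Big\}.$$

Then (13) gives the stated bound on $d_0$. Since $e^{-\gamma^2L/8}\le2^{-k}$, Hoeffding's inequality shows that $p_\gamma\ge1-2^{-k}\ge31/32$. It also shows that a fixed leaf with unbiased signs is rewarding with probability at most $2^{-k}$.

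In the null experiment, the signs of the real episode's tree affect the observations only through its leaf rewards. Fix all other randomness, and consider the run in which these rewards are all reported as $0$. That run visits at most $B+1$ leaves of this tree, and which leaves it visits does not depend on the signs. If none of them is rewarding, it is the actual run and earns nothing. Thus $p_0\le(B+1)2^{-k}\le1/32$. For large $K$ we have $\beta\le1/16$, so (14) is at least $7\rho/16\ge\rho/3$. $\square$

Part (a) shows that, with a polynomial budget, a second-order penalty requires simulation at run time. For a budget polynomial in $T$, part (b) has $k=O(\log T)$. The tolerance in Theorem 1 therefore cannot be raised beyond $O(\log T/\sqrt T)$, and the penalty $T d_0$ cannot be reduced by more than a factor of $O(\log^2T)$. Closing these logarithmic gaps remains open.
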